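\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\xs}{x_\star}
\newcommand{\rs}{r_\star}
\newcommand{\reff}{r_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\mathbf{conv}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dep}{\mathrm{dep}}

\title{$k$FW below the sparsity threshold:\\ how much do $k$ directions buy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$FW method of Ding, Fan and Udell replaces the single Frank-Wolfe direction by the $k$ best ones. Its fast convergence requires $k$ to reach the sparsity, or rank, of the solution. For smaller $k$ its guarantee is that of Frank-Wolfe. We determine what a smaller $k$ achieves on the simplex, spectrahedron, group norm ball and nuclear norm ball. First, $k$FW divides the asymptotic constant in the $1/t$ rate by the smaller of $k$ and the effective sparsity of the solution. In the worst case it gains no more, even if the solution is arbitrarily close to $2$-sparse. Second, changing the input of the oracle removes this plateau. Under quadratic growth with condition number $\kappa$, and without strict complementarity,
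\[
O\Big(\Big(\sqrt\kappa+\frac{\kappa j}{k}\Big)\log\frac1\epsilon+\frac{L\tau_j^2}{k\epsilon}\Big)
\]
iterations suffice for any chosen $1\le j\le k/2$, where $\tau_j$ is the mass of the solution beyond its $j$ largest components. On the simplex this is optimal up to the logarithm for $k\le j\sqrt\kappa$, among deterministic methods that add $k$ coordinates per iteration. We also prove a lower bound for individual instances. It shows that on a hypercube an exact search over the $k$ best vertices can gain only a constant factor until $k$ is exponential in the dimension of the optimal face.
\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:main}
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & x\in\Omega,
\end{array}
\end{equation}
where $f$ is convex with $L$-Lipschitz gradient and $\Omega$ is a compact convex subset of a Euclidean space. Unless stated otherwise, $\Omega$ is the probability simplex, the spectrahedron, the unit group norm ball (disjoint groups, $\ell_2$ base norm), or the unit nuclear norm ball. Groups of size one give the $\ell_1$ ball. We assume that the solution $\xs$ is unique and, for the two balls, that it lies on the boundary. Its sparsity $\rs$ is its number of nonzero entries or groups, or its rank.

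\paragraph{$k$FW and its threshold.}
Frank-Wolfe (FW) calls a linear optimization oracle and then performs a line search. Its error after $t$ iterations is $O(L/t)$ \cite{Jag13}. Ding, Fan and Udell \cite{DFU20} strengthen both steps. Their $k$ linear optimization oracle ($k$LOO) returns the $k$ best directions for the gradient. Their $k$ direction search ($k$DS) minimizes $f$ over combinations of these directions and the current iterate. Under strict complementarity and quadratic growth, the resulting method converges finitely or linearly, provided that $k\ge\rs$.

\paragraph{Below the threshold.}
A solution may have a few large components and many small ones, so that every affordable $k$ is below $\rs$. The guarantee in \cite{DFU20} then does not involve $k$. We ask:
\begin{center}
\emph{When $k<\rs$, are $k$ directions better than one, and by how much?}
\end{center}
One would hope to gain a factor $k$ in general, and much more when $\xs$ is nearly sparse. We show that $k$FW achieves neither. Its worst-case gain stops at the \emph{effective sparsity} $\reff=1/\|\xs\|^2$, which is small when $\xs$ is nearly sparse.

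\paragraph{Our key insight: keep the heavy directions on the list.}
The $k$DS step multiplies all unlisted components of the iterate by a common factor. If a heavy component is unlisted, that factor must be close to one, and the step is short. But a component that has just been optimized looks unattractive to the gradient, so $k$LOO tends to drop it. Two heavy components can take turns on the list forever.

The remedy is to tilt the input of $k$LOO toward an estimate of $\xs$. The oracle then supplies a sparse projection. Our main tool, Lemma~\ref{lem:key}, is a sharp bound on how far this nonconvex projection is from obeying the variational inequality of a convex one. It holds against every feasible point, sparse or not, and it is strong enough to allow momentum.

\paragraph{Efficiency of tilted $k$FW.}
An iteration of the new method uses one gradient and one $k$LOO, and the $k$DS step is optional. Table~\ref{tab} compares the iteration counts. Lower bounds are given in Theorems~\ref{thm:plateau}, \ref{thm:minimax} and~\ref{thm:instance}.

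\begin{table}[t]
\centering\small
\caption{Order of the number of iterations that suffices for error $\epsilon$. Here s.c.\ is strict complementarity and q.g.\ is quadratic growth. The quantities $\kappa$ and $\tau_j$ are defined in Section~\ref{sec:cond}.}\label{tab}
\begin{tabular}{lllll}
\toprule
Algorithm & Range of $k$ & Conditions & Iterations & Reference\\
\midrule
$k$FW & any & none & $L/\epsilon$ & \cite{DFU20}\\
$k$FW & $k\ge\rs$ & s.c., q.g. & finite, or linear after a burn-in & \cite{DFU20}\\
blockFW & $k\ge\rs$ & strong convexity & $\kappa\log\frac1\epsilon$ & \cite{AHHL17}\\
\midrule
$k$FW & any & $\epsilon\to0$ & $L/(\min\{k,\reff\}\,\epsilon)$ & Theorem~\ref{thm:kfw}\\
tilted $k$FW & any & none & $\sqrt{L/\epsilon}+L/(k\epsilon)$ & Theorem~\ref{thm:convex}\\
tilted $k$FW & $k\ge2j$ & q.g. & $(\sqrt\kappa+\kappa j/k)\log\frac1\epsilon+L\tau_j^2/(k\epsilon)$ & Theorem~\ref{thm:main}\\
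\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:alg} describes the oracles and the algorithm. Section~\ref{sec:theory} contains the guarantees, the lower bounds, and the consequences for general polytopes. Section~\ref{sec:disc} discusses earlier work. The longer proofs are in the appendix.

\paragraph{Notation.}
The norm is Euclidean (Frobenius for matrices), and lower-case letters denote both vectors and matrices. We write $h_t=f(x_t)-f(\xs)$ and $a_+=\max\{a,0\}$. The probability simplex in $\mathbb R^n$ is $\Delta^n$, and $\one$ is the all-ones vector.

\section{Subproblem oracles and the tilted method}\label{sec:alg}
\subsection{One description for the four sets}
A \emph{frame} is an orthonormal family $a_1,\dots,a_n$ of extreme points of $\Omega$ of the following kind.
\begin{itemize}
\item Simplex: the coordinate vectors, in any order.
\item Spectrahedron: the matrices $u_iu_i^\top$, for an orthonormal basis $(u_i)$.
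\item Group norm ball: one unit vector supported on each group.
\item Nuclear norm ball: the matrices $u_iv_i^\top$, for orthonormal $(u_i)$ and $(v_i)$, with $n$ the smaller dimension.
\end{itemize}
Every $w$ can be written as $\sum_i\lambda_i(w)a_i$ in some frame, with $\lambda_1(w)\ge\dots\ge\lambda_n(w)$. The coefficients are the sorted entries, eigenvalues, group norms or singular values. Conversely, $\lambda(\sum_i b_ia_i)$ is the vector $b$ sorted, provided that $b\ge0$ in the case of the balls. A point $x$ lies in $\Omega$ exactly when $\lambda(x)\ge0$ and $\sum_i\lambda_i(x)=1$, with ``$\le1$'' for the balls. Moreover,
\begin{equation}\label{eq:vn}
\|x\|=\|\lambda(x)\|,\qquad \ip{x}{w}\le\ip{\lambda(x)}{\lambda(w)}.
\end{equation}
For vectors this follows from rearrangement and Cauchy-Schwarz. For matrices it is the trace inequality of Fan or von Neumann.

\paragraph{$k$LOO and $k$DS.}
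Let $1\le k\le n$. On input a positive multiple of $-w$, the $k$LOO of \cite{DFU20} returns the coordinates, eigenvectors, groups or singular vectors belonging to $a_1,\dots,a_k$. Let $\K(w)$ be the set of points of $\Omega$ supported on this output. For example, on the spectrahedron
\[
\K(w)=\{USU^\top: S\succeq0,\ \operatorname{tr}S=1\},\qquad U=[u_1,\dots,u_k].
\]
The $k$DS step minimizes $f$ over $\conv(\{x_t\}\cup\K(w))$. The method $k$FW repeats these two steps with $w=-\nabla f(x_t)$.

\paragraph{The sparse projection.}
The output of $k$LOO also determines the point
\begin{equation}\label{eq:proj}
\Pi_k(w)=\sum_{i\le k}(\lambda_i(w)-\nu)_+\,a_i\ \in\K(w).
\end{equation}
Here $\nu$ is the number for which the $k$ coefficients sum to one. For the balls, $\nu$ is replaced by $0$ if that number is negative. Finding $\nu$ takes $O(k\log k)$ operations. On the simplex, \eqref{eq:proj} is the sparse projection of \cite{KBCK13}.

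\subsection{Tilted $k$FW}
Algorithm~\ref{alg} has a step size $\alpha_t$ and a mixing weight $\theta_t$. The choice $\theta_t=0$ gives full momentum, and $\theta_t=1$ gives none.

\begin{algorithm}[H]
\caption{Tilted $k$FW}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\Omega$, an integer $k$, and sequences $\alpha_t\in(0,1]$, $\theta_t\in[0,1]$. Set $z_0=x_0$.
\FOR{$t=0,1,\dots$}
\STATE Set $c_t=(1-\theta_t)z_t+\theta_tx_t$ and $y_t=(1-\alpha_t)x_t+\alpha_tc_t$.
\STATE \textbf{$k$LOO:} call the oracle on $\nabla f(y_t)-L\alpha_tc_t$. With $w_t=c_t-\nabla f(y_t)/(L\alpha_t)$, set $z_{t+1}=\Pi_k(w_t)$.
\STATE \textbf{$k$DS:} let $x_{t+1}$ minimize $f$ over $\conv(\{x_t\}\cup\K(w_t))$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Theorems~\ref{thm:convex} and~\ref{thm:main} use $k$DS only through the inequality $f(x_{t+1})\le f((1-\alpha_t)x_t+\alpha_tz_{t+1})$. They remain true if the search is replaced by this convex combination.

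\section{Theoretical guarantees}\label{sec:theory}
\subsection{Analytical conditions}\label{sec:cond}
\begin{defn}[Measures of approximate sparsity]
The effective sparsity of the solution is $\reff=1/\|\xs\|^2$, and its tail mass is $\tau_j=\sum_{i>j}\lambda_i(\xs)$. Let $\Omega_s=\{x\in\Omega:\sum_{i\le s}\lambda_i(x)=1\}$. The sparsification variance of $x\in\Omega$ is
\[
V_s(x)=\inf\{\mathbb E\|Y-x\|^2:\ Y\text{ is a random point of }\Omega_s\text{ with }\mathbb EY=x\}.
\]
\end{defn}
We have $\reff\le\rs$, and $V_s(\xs)=0$ for $s\ge\rs$. Also
\begin{equation}\label{eq:maurey}
V_s(\xs)\le\frac{\tau_j^2}{s-j}\qquad(0\le j<s).
\end{equation}
This is Maurey's sampling argument \cite{Pis81}. If $\tau_j>0$, keep the first $j$ terms of $\xs=\sum_i\lambda_i(\xs)a_i$. Replace the rest by the mean of $s-j$ independent samples, each equal to $\tau_ja_i$ with probability $\lambda_i(\xs)/\tau_j$ for $i>j$. The result lies in $\Omega_s$, has mean $\xs$, and has variance at most $\tau_j^2/(s-j)$.

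\begin{defn}[Quadratic growth]
Quadratic growth holds with constant $\gamma>0$ if $f(x)-f(\xs)\ge\gamma\|x-\xs\|^2$ on $\Omega$. In that case we set $\kappa=\max\{1,L/\gamma\}$.
\end{defn}

We will use the following form of the usual FW recursion. If $\alpha_t=2/(t+2)$ and $b_t\ge0$, then
\begin{equation}\label{eq:rec}
h_{t+1}\le(1-\alpha_t)h_t+\tfrac L2\alpha_t^2b_t\ \text{ for all }t
\quad\Longrightarrow\quad
\limsup_t\, t\,h_t\le2L\limsup_t b_t .
\end{equation}
To see this, multiply by $(t+1)(t+2)$ and sum to get $T(T+1)h_T\le2L\sum_{t<T}b_t$. If $b_t$ is bounded, it follows that $h_t\to0$. Compactness and uniqueness then give $x_t\to\xs$.

\subsection{Guarantees for $k$FW}
The original method does benefit from $k$ below the threshold.

\begin{thm}\label{thm:kfw}
For every $k$ and every starting point, $k$FW satisfies
\[
\limsup_t\,t\,h_t\le\frac{8L}{\reff}+\frac{4L}{k}.
\]
\end{thm}
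\begin{proof}
Write $w=-\nabla f(x_t)=\sum_i\lambda_i(w)a_i$ and put $v_t=\sum_{i\le k}(\lambda_i(\xs)+\tau_k/k)a_i\in\K(w)$. Since $\lambda(w)$ is sorted, \eqref{eq:vn} gives $\ip{w}{v_t}\ge\ip{\lambda(w)}{\lambda(\xs)}\ge\ip{w}{\xs}$. By convexity, $\ip{\nabla f(x_t)}{v_t-x_t}\le-h_t$. The point $(1-\alpha_t)x_t+\alpha_tv_t$ is feasible for $k$DS, so smoothness gives the hypothesis of \eqref{eq:rec} with $b_t=\|v_t-x_t\|^2$. In particular $x_t\to\xs$. Finally,
\[
\|v_t\|^2\le\|\xs\|^2+\frac{2\tau_k(1-\tau_k)+\tau_k^2}{k}\le\|\xs\|^2+\frac1k .
\]
As $b_t\le2\|v_t\|^2+2\|x_t\|^2$, we get $\limsup b_t\le4\|\xs\|^2+2/k$.
\end{proof}

The term $L/\reff$ cannot be removed, even for Euclidean projection under strict complementarity. The next theorem is proved in Appendix~\ref{app:plateau}.

\begin{thm}[The plateau]\label{thm:plateau}
Let $p\in\Delta^k$ have positive entries. On $\Delta^{2k+1}$ let
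\[
\xs=(0,\,p/2,\,p/2),\qquad f(x)=\tfrac12\|x-\xs\|^2+\ip{e_1}{x},
\]
where $e_1$ is the first coordinate vector. There is a starting point from which every $k$LOO list of $k$FW is uniquely determined and
\[
\lim_t\,t\,h_t=\frac1{2\reff}.
\]
The same holds on the spectrahedron, with the corresponding diagonal matrices as data.
\end{thm}

For example, take $k\ge3$ and $p=(1-\tau,\frac{\tau}{k-1},\dots,\frac{\tau}{k-1})$ with $\tau>0$ small. Two coordinates of $\xs$ carry all but $\tau$ of the mass. Yet the limit is at least $(1-\tau)^2/4$, however large $k$ is. On the same instance, Theorem~\ref{thm:convex}(b) and \eqref{eq:maurey} give tilted $k$FW a constant of at most $2\tau^2/(k-2)$.

\subsection{Guarantees for tilted $k$FW}
If $z$ were the exact projection of $w$ onto $\Omega$, we would have $\ip{w-z}{x-z}\le0$ for all $x\in\Omega$. The following lemma, proved in Appendix~\ref{app:key}, bounds the loss from using only $k$ directions.

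\begin{lem}\label{lem:key}
Let $w$ be arbitrary, $z=\Pi_k(w)$, and $x\in\Omega$. Then $\ip{w-z}{x-z}\le1/k$. Moreover, for every $1\le s\le k$,
\begin{equation}\label{eq:key}
\ip{w-z}{x-z}\le\frac{s}{k+s}\Big(\|x-z\|^2+V_s(x)\Big).
\end{equation}
\end{lem}
Both bounds are sharp. They are equalities on $\Delta^{k+s}$ when $w=0$, $z$ is uniform on $k$ coordinates, and $x$ is uniform on the other $s$.

\begin{lem}[One step]\label{lem:step}
Let either $(\rho,b)=(0,2/k)$, or $\rho=2s/(k+s)$ and $b=\rho V_s(\xs)$ with $1\le s\le k$. Put $d_t=\|z_t-\xs\|$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:step}
h_{t+1}+\frac{L\alpha_t^2}{2}(1-\rho)d_{t+1}^2\le(1-\alpha_t)h_t+\frac{L\alpha_t^2}{2}\Big((1-\theta_t)d_t^2+\theta_t\|x_t-\xs\|^2+b\Big).
\end{equation}
\end{lem}
\begin{proof}
Write $\alpha=\alpha_t$ and $z=z_{t+1}$. The point $(1-\alpha)x_t+\alpha z$ is feasible for $k$DS and differs from $y_t$ by $\alpha(z-c_t)$. Apply smoothness at $y_t$, and bound the linearization of $f$ at $y_t$ by $f$ at the points $x_t$ and $\xs$. This gives
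\[
h_{t+1}\le(1-\alpha)h_t+\alpha\ip{\nabla f(y_t)}{z-\xs}+\tfrac{L\alpha^2}{2}\|z-c_t\|^2 .
\]
Now $\nabla f(y_t)=L\alpha(c_t-w_t)$, and
\begin{align*}
2\ip{c_t-w_t}{z-\xs}&=2\ip{w_t-z}{\xs-z}+\|c_t-\xs\|^2-\|z-c_t\|^2-d_{t+1}^2\\
&\overset{(a)}{\le} b-(1-\rho)d_{t+1}^2+\|c_t-\xs\|^2-\|z-c_t\|^2,
\end{align*}
where step $(a)$ is Lemma~\ref{lem:key}. It remains to use $\|c_t-\xs\|^2\le(1-\theta_t)d_t^2+\theta_t\|x_t-\xs\|^2$.
\end{proof}

Our first guarantee needs no growth condition, and its only parameter is $L$.

\begin{thm}\label{thm:convex}
Run Algorithm~\ref{alg} with $\alpha_t=2/(t+2)$.
\begin{enumerate}
\item[(a)] If $\theta_t\equiv0$, then $\displaystyle h_t\le\frac{2L\|x_0-\xs\|^2}{(t+1)^2}+\frac{4L}{k(t+1)}$ for all $t\ge1$.
\item[(b)] If $\theta_t\equiv1$, then $\limsup_t t\,h_t\le2LV_k(\xs)$.
\end{enumerate}
\end{thm}
\begin{proof}
For (a), take $(\rho,b)=(0,2/k)$ in \eqref{eq:step} and divide by $\alpha_t^2$. The factor $(1-\alpha_t)/\alpha_t^2$ vanishes at $t=0$ and is at most $1/\alpha_{t-1}^2$ afterwards. Summing gives $(t+1)^2h_t/4\le\frac L2(d_0^2+2t/k)$.

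For (b), take $s=k$, so that $\rho=1$. Then \eqref{eq:step} is the hypothesis of \eqref{eq:rec} with $b_t=\|x_t-\xs\|^2+V_k(\xs)$, and $x_t\to\xs$.
\end{proof}

Intermediate values of $\theta_t$ combine the benefits of the two extremes. This is our main result.

\begin{thm}\label{thm:main}
Assume quadratic growth. Choose integers $1\le s\le k$ and $T_0\ge0$, and set
\[
\rho=\frac{2s}{k+s},\quad M=\sqrt\kappa+\rho\kappa,\quad
\alpha_t=\frac{4}{4M+(t-T_0)_+},\quad \theta_t=1-(1-\rho)\Big(1-\frac{\alpha_t}2\Big).
\]
Then Algorithm~\ref{alg} satisfies, for all $t\ge T_0$,
\begin{equation}\label{eq:rate}
h_t\le\frac32\,h_0\,e^{-T_0/(2M)}+\frac{8L\rho\,V_s(\xs)}{4M+t-T_0}.
\end{equation}
In particular, let $1\le j\le k/2$ and $0<\epsilon\le h_0$. With $s=2j$ and $T_0=\lceil2M\ln(3h_0/\epsilon)\rceil$, the error is at most $\epsilon$ after
\begin{equation}\label{eq:count}
\Big\lceil2\Big(\sqrt\kappa+\frac{4\kappa j}{k}\Big)\ln\frac{3h_0}{\epsilon}\Big\rceil+\Big\lceil\frac{64L\tau_j^2}{k\epsilon}\Big\rceil
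\quad\text{iterations.}
\end{equation}
\end{thm}
\begin{proof}
The sequence $\alpha_t$ is nonincreasing, with $\alpha_t\le1/M\le1/\sqrt\kappa$. Also $\theta_t\le\rho+\alpha_t/2$. Hence
\[
\kappa\alpha_t\theta_t\le\frac{\rho\kappa+\sqrt\kappa/2}{M}\le1,
\]
and quadratic growth gives $\frac L2\alpha_t^2\theta_t\|x_t-\xs\|^2\le\frac12\alpha_th_t$.

Put $N=L\rho V_s(\xs)$, $\alpha_{-1}=\alpha_0$, and
\[
\Phi_t=h_t+\tfrac L2(1-\rho)\alpha_{t-1}^2d_t^2 .
\]
By \eqref{eq:step}, the formula for $\theta_t$, and $\alpha_t\le\alpha_{t-1}$,
\[
\Phi_{t+1}\le(1-\alpha_t/2)\Phi_t+N\alpha_t^2/2 .
\]
Since $4/\alpha_{t+1}\le4/\alpha_t+1$, we have
\[
(1-\alpha_t/2)\,2N\alpha_t+N\alpha_t^2/2=2N\alpha_t(1-\alpha_t/4)\le2N\alpha_{t+1}.
\]
Induction now gives $\Phi_t\le\Phi_0\prod_{i<t}(1-\alpha_i/2)+2N\alpha_t$. Because $z_0=x_0$, quadratic growth gives $\Phi_0\le h_0(1+\kappa/(2M^2))\le\frac32h_0$. This proves \eqref{eq:rate}.

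For $s=2j$ we have $\rho\le4j/k$, so \eqref{eq:maurey} gives $\rho V_s(\xs)\le4\tau_j^2/k$. After the number of iterations in \eqref{eq:count}, each term of \eqref{eq:rate} is at most $\epsilon/2$.
\end{proof}

\begin{rem}[Above the threshold]
If $k\ge\rs$, take $s=\rs$. The last term of \eqref{eq:rate} vanishes, and $O((\sqrt\kappa+\kappa\rs/k)\log\frac1\epsilon)$ iterations suffice, with no burn-in and no strict complementarity. Extra directions keep improving this bound until $k$ is of order $\rs\sqrt\kappa$, where it matches the rate of accelerated projected gradient.
\end{rem}

\begin{rem}[Cost]
A $k$LOO call may cost $k$ times as much as an ordinary one. In the $1/\epsilon$ term, the total number of directions falls by a factor of order $\tau_j^{-2}$ relative to FW. The numbers of iterations and, without $k$DS, of gradients fall by a factor of order $k\tau_j^{-2}$. For $\theta_t=0$ the oracle input is a gradient plus a $k$-sparse term after the first step. For $\theta_t>0$ it also involves $x_t$, as in blockFW.
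\end{rem}

\subsection{Lower bounds}
A \emph{$k$-direction method} on the simplex starts with one chosen coordinate and chooses at most $k$ more in each iteration, by any deterministic rule. It may evaluate $f$ and $\nabla f$ at any feasible points supported on the chosen coordinates, and its output is such a point. Started at a vertex, $k$FW and Algorithm~\ref{alg} are of this type, as are their fully corrective variants.

\begin{thm}\label{thm:minimax}
Let $j\ge1$ and $0\le\tau\le\frac12$. Let $\kappa$ be a positive multiple of $8$, and let $0<\epsilon<L/(2\kappa j)$. Suppose that a $k$-direction method reaches error at most $\epsilon$ in $T$ iterations on every simplex, for every convex $L$-smooth $f$ with quadratic growth constant $L/\kappa$ and with $\tau_j\le\tau$. Then
\[
kT+1\ge\max\Big\{\frac{\kappa j}{16},\ \frac{L\tau^2}{8\epsilon}\Big\}.
\]
\end{thm}
The proof is in Appendix~\ref{app:minimax}. It shows that \eqref{eq:count} is optimal up to its logarithm when $2j\le k\le j\sqrt\kappa$, and that its $1/\epsilon$ term is optimal up to a constant.

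For methods that perform an exact $k$DS, the $1/t$ rate is also forced on individual instances. The next theorem holds for any compact convex $\Omega$ and allows any rule for choosing the directions. Write $\varphi(x)=\ip{\nabla f(\xs)}{x-\xs}$, which is nonnegative on $\Omega$.

\begin{thm}\label{thm:instance}
Let $f$ be $2\gamma$-strongly convex. Let $x_{t+1}$ minimize $f$ over $\conv(\{x_t\}\cup\K_t)$, where each $\K_t\subseteq\Omega$ is nonempty, compact, convex, and at distance at least $R>0$ from $\xs$. If some iterate has $\varphi(x_{t_0})>0$ and $h_{t_0}<\gamma R^2$, then
\[
\limsup_t\,t\,h_t\ge\gamma R^2 .
\]
\end{thm}
\begin{proof}
Let $C=\limsup t\,h_t$. We may assume $C<\infty$, so $x_t\to\xs$. Write $x_{t+1}=(1-\xi_t)x_t+\xi_tv_t$ with $v_t\in\K_t$ and $\xi_t\in[0,1]$. Then $\|x_{t+1}-x_t\|\ge(R-o(1))\xi_t$, and so $\xi_t\to0$.

Every point of $\K_t$ has error at least $\gamma R^2$, and $h_t$ is nonincreasing. Hence $\xi_t<1$ for $t\ge t_0$. Since $\varphi$ is affine and nonnegative,
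\[
h_T\ge\varphi(x_T)\ge\varphi(x_{t_0})\prod_{t_0\le t<T}(1-\xi_t).
\]
As $h_T=O(1/T)$ and $\xi_t\to0$, taking logarithms gives $\sum_{t\le T}\xi_t\ge(1-o(1))\ln T$. Therefore
\[
\sum_{t=1}^T\|x_{t+1}-x_t\|\ge(R-o(1))\ln T .
\]
On the other hand, exact minimization and strong convexity give $h_t-h_{t+1}\ge\gamma\|x_{t+1}-x_t\|^2$. Thus
\[
\gamma\Big(\sum_{t=1}^T\|x_{t+1}-x_t\|\Big)^2
\overset{(a)}{\le}\sum_{t=1}^T\frac1t\cdot\sum_{t=1}^Tt(h_t-h_{t+1})
\overset{(b)}{\le}\sum_{t=1}^T\frac1t\cdot\sum_{t=1}^Th_t\le(C+o(1))\ln^2T .
\]
Step $(a)$ is Cauchy-Schwarz and step $(b)$ is summation by parts. Comparing the two bounds gives $C\ge\gamma R^2$.
\end{proof}

A convergent run meets the condition on $t_0$ unless all its late iterates lie exactly on the face $\{\varphi=0\}$. On the simplex and the spectrahedron, \eqref{eq:vn} shows that every $v\in\K(w)$ satisfies
\[
\|v-\xs\|\ge\|\lambda(v)-\lambda(\xs)\|\ge\tau_k/\sqrt k .
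\]
For such runs we get $\limsup t\,h_t\ge\gamma\tau_k^2/k$, whatever is given to $k$LOO. This has three consequences.
\begin{itemize}
\item The condition $k\ge\rs$ of \cite{DFU20} is necessary for any rate $o(1/t)$.
\item The term $L/k$ in Theorem~\ref{thm:kfw} is needed when $k\le\reff/2$, since $\tau_k\ge1-\sqrt{k/\reff}$.
\item If $2k\le n$, tilted $k$FW with $2k$ directions has constant at most $2L\tau_k^2/k$, by Theorem~\ref{thm:convex}(b) and \eqref{eq:maurey}. On each instance this is within a factor $2L/\gamma$ of the lower bound for every exact search over $k$ directions.
\end{itemize}

\subsection{A limitation for general polytopes}
On a polytope, $k$LOO lists the $k$ best vertices and $\K$ is their convex hull. Here $\rs$ is the number of vertices of the smallest face $F$ containing $\xs$. Examples in \cite[Section 3.3]{DFU20} indicate that a small $k$ can be useless. Theorem~\ref{thm:instance} makes this precise, and shows that changing the input of the oracle does not help.

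In this subsection $f$ is $2\gamma$-strongly convex and $\xs$ is not a vertex. We assume strict complementarity, which means that $\varphi>0$ at all vertices outside $F$. Ties are broken lexicographically, so each list is the set of vertices in an open halfspace. Let $\dep(\xs)$ be the least number of vertices of $F$ in a closed halfspace whose boundary passes through $\xs$. This is the halfspace depth of Tukey \cite{Tuk75}.

\begin{cor}
\begin{enumerate}
\item[(a)] If $k\le\dep(\xs)$, then $\limsup t\,h_t>0$ for any sequence of $k$LOO inputs followed by exact $k$DS, from every start outside $F$ that is close enough to $\xs$.
\item[(b)] If $k>\rs-\dep(\xs)$, then $k$FW terminates at $\xs$ from every start.
\end{enumerate}
In particular, if $F$ is centrally symmetric about $\xs$, then $k$FW terminates from every start if and only if $k>\rs/2$.
\end{cor}
\begin{proof}
(a) There are finitely many lists. By Theorem~\ref{thm:instance}, it suffices to show that none has $\xs$ in its hull. Suppose that the list $S=\{v:\ip{c}{v}<b\}$ does. Then $\ip{c}{\xs}<b$, and some $v_1\in S$ has $\ip{c}{v_1-\xs}\ge0$. Put $c'=c+\eta(v_1-\xs)$ with $\eta>0$ small. Then $\ip{c'}{v-\xs}>0$ for $v=v_1$ and for all vertices outside $S$. Hence $\dep(\xs)\le k-1$, a contradiction.

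(b) By \eqref{eq:rec}, applied with the best vertex, $x_t\to\xs$. So eventually the vertices of $F$ precede all other vertices, and the list contains $\min\{k,\rs\}$ of them. If their hull missed $\xs$, separation would give $\dep(\xs)\le(\rs-k)_+$. This contradicts the hypothesis, since $\dep(\xs)\ge1$. Hence $k$DS returns $\xs$.

In the symmetric case $\dep(\xs)=\rs/2$.
\end{proof}

\begin{exmp}[The hypercube]
Let $\Omega=[0,1]^n$, and let $\xs$ be the center of a $d$-dimensional face. Given a list $S=\{v:\ip cv<b\}$, reflect coordinates so that $c\ge0$. Then $S$ is closed under replacing ones by zeros, so each of its vertices has at most $\log_2k$ ones. The $d$ fractional coordinates of $\xs$ sum to $d/2$. For $k<2^{d/2}$, Theorem~\ref{thm:instance} therefore applies with
\[
R=\frac{d/2-\log_2k}{\sqrt d}.
\]
For every $k\le2^{d/4}$ it gives $\limsup t\,h_t\ge\gamma d/16$. Plain FW already has $\limsup t\,h_t\le Ld/2$ by \eqref{eq:rec}, because its vertices eventually lie in $F$. So exponentially many directions improve on the FW bound by a factor of at most $8L/\gamma$.
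\end{exmp}

\section{Conclusion and discussion}\label{sec:disc}
Below the sparsity threshold, the value of $k$ directions depends on how they are chosen and on the constraint set. On our four sets, ranking them by the gradient gains a factor of order $\min\{k,\reff\}$ in the worst case. Ranking them by a tilted gradient gains a factor of order $k/\tau_j^2$ in the $1/\epsilon$ term, which is optimal on the simplex. At the center of a face of the hypercube, no ranking followed by exact search gains more than a constant until $k$ is exponential.

\paragraph{Related work and comparison.}
The oracles and the method $k$FW come from \cite{DFU20} and, for the spectrahedron, from \cite{DFXY20}. Neither paper gives a rate that improves with $k$ below $\rs$, and we know of no later work that does so for these methods.

The idea of giving the oracle a combination of gradient and iterate is that of blockFW \cite{AHHL17}, whose linear rate needs $k\ge\rs$. Algorithm~\ref{alg} with $\theta_t=1$ is blockFW followed by $k$DS. The nearest extreme point method of Garber and Wolf \cite{GW21} uses one tilted direction and has a $1/t$ constant that depends on the solution. Theorem~\ref{thm:convex}(b) is a $k$-direction counterpart of their result. With $\theta_t=0$ we have the accelerated scheme of \cite{AT06} with a sparse projection. Garber \cite{Gar25b} also combines acceleration with sparse projections, using a complementarity condition and a projection rank that covers the solution. Theorems~\ref{thm:convex} and~\ref{thm:main} need neither. The two-phase step size follows \cite{Sti19}.

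For sparse $x$, inequality \eqref{eq:key} bounds what Liu and Barber \cite{LB20} call relative concavity. Without constraints, they show that hard thresholding has relative concavity $\frac12\sqrt{s/k}$, and that $s/(k+s)$ is the best value for any thresholding rule. Lemma~\ref{lem:key} shows that on our sets the ordinary sparse projection attains $s/(k+s)$ for all $s\le k$ at once, and it extends the bound to dense $x$. The quantity $V_s$ is closely related to the support norm of \cite{AFS12}.

Linear rates on the spectrahedron can be obtained from a few extreme eigenvectors per iteration by adding away and pairwise steps \cite{Gar25a,Gar26}, or by letting the update rank grow to $\rs$ \cite{QWZ26}. Our bounds address a different regime. They do not depend on $\rs$, on an eigengap, or on the smallest nonzero eigenvalue of $\xs$, and they are informative while $kt$ is still far below $\rs$.

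Theorem~\ref{thm:instance} builds on the zigzag argument of Canon and Cullum \cite{CC68}, which rules out the rate $t^{-1-\eta}$ for FW. Our version reaches $1/t$ with a sharp constant: equality holds in Theorem~\ref{thm:plateau} with uniform $p$, where $\gamma=\frac12$ and $R^2=\frac1{2k}$. The second bound of Theorem~\ref{thm:minimax} adapts the sparsity argument of \cite{Jag13}. The scale $\kappa j$ in the first is familiar from sparse optimization \cite{AS21}.

\paragraph{Future work.}
Theorem~\ref{thm:main} assumes an exact $k$LOO and known values of $L$ and $\gamma$, and we have not tested the method numerically. A version that adapts to these constants and to the best $s$ would be useful. We also leave open whether the logarithm multiplying $\kappa j/k$ can be removed without storing past directions.

\appendix
\section{Proofs for Section~\ref{sec:theory}}
\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
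Write $w=\sum_i\omega_ia_i$ and $z=\sum_i\zeta_ia_i$, with $\omega=\lambda(w)$. By \eqref{eq:proj}, $\zeta$ is nonnegative and nonincreasing, vanishes after index $k$, and has sum at most one. For $i\le k$ we have $\omega_i-\zeta_i\le\nu$, with equality if $\zeta_i>0$. For $i>k$ we have $\omega_i\le\omega_k\le\nu+\zeta_k$. Either $\sum_i\zeta_i=1$ or $\nu=0$, so $\ip{\omega-\zeta}{\zeta}=\nu$. Consequently,
\begin{equation}\label{eq:a1}
\ip{\omega-\zeta}{\xi-\zeta}\le\zeta_k\sum_{i>k}\xi_i\qquad\text{for all }\xi\in\Delta^n .
\end{equation}

\paragraph{Reduction to one frame.}
For $0\le\beta\le\frac12$, let
\[
\Psi_\beta(x)=\ip{w-z}{x-z}-\beta\|x-z\|^2=\ip{w-(1-2\beta)z}{x}-\beta\|x\|^2+\text{const}.
\]
The element $w-(1-2\beta)z$ is a combination of the frame $(a_i)$. For the balls its coefficients are nonnegative, because there $\zeta_i\le\omega_i$. By \eqref{eq:vn}, for each $x\in\Omega$ there is a permutation $\xi$ of $\lambda(x)$ with
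\begin{equation}\label{eq:a2}
\Psi_\beta(x)\le\Psi_\beta\Big(\sum_i\xi_ia_i\Big).
\end{equation}
For $\beta=0$ and $x\in\Omega_1$, \eqref{eq:a1} and \eqref{eq:a2} give $\Psi_0(x)\le\zeta_k\le1/k$. Since $\Psi_0$ is affine and $\Omega=\conv(\Omega_1)$, the first claim follows.

\paragraph{Sparse points.}
Let $x\in\Omega_s$, $\sigma=k/s\ge1$, and $\beta=1/(\sigma+1)=s/(k+s)$. We show that $\Psi_\beta(x)\le0$. The vector $\xi$ in \eqref{eq:a2} lies in $\Delta^n$ and is supported in a set $S$ of exactly $s$ indices. Put
\[
I=S\cap\{1,\dots,k\},\qquad J=S\setminus I,\qquad H=\{1,\dots,k\}\setminus I,
\]
and let $g=\xi-\zeta$ and $m=\sum_{i>k}\xi_i$. The vector $g$ is supported on $I\cup J\cup H$, and
\[
\sum_ig_i\ge0,\qquad\sum_{i\in J}g_i=m,\qquad\sum_{i\in H}g_i\le-|H|\zeta_k .
\]
Let $u$ equal $\sigma\zeta_k$ on $J$, $\frac{\sigma-1}2\zeta_k$ on $I$, $-\zeta_k$ on $H$, and zero elsewhere. Then
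\[
2\ip ug=(\sigma-1)\zeta_k\sum_ig_i+(\sigma+1)\zeta_k\Big(\sum_{i\in J}g_i-\sum_{i\in H}g_i\Big)\ge(\sigma+1)\zeta_k\,(m+|H|\zeta_k).
\]
Since $\|g\|^2\ge2\ip ug-\|u\|^2$, we obtain
\begin{align*}
\|g\|^2-(\sigma+1)\zeta_km
&\ge\zeta_k^2\Big(\sigma|H|-\sigma^2|J|-\frac{(\sigma-1)^2}4|I|\Big)\\
&\overset{(a)}=\zeta_k^2\,|I|\,(\sigma-1)\Big(\sigma-\frac{\sigma-1}4\Big)\ \ge\ 0 .
\end{align*}
Step $(a)$ uses $|H|=k-|I|$, $|J|=s-|I|$, and $\sigma k=\sigma^2s$. Thus $\zeta_km\le\beta\|g\|^2$. Together with \eqref{eq:a1} and \eqref{eq:a2}, this gives $\Psi_\beta(x)\le0$.

\paragraph{General points.}
Let $Y$ be a random point of $\Omega_s$ with mean $x$. By the previous paragraph,
\[
\ip{w-z}{x-z}=\mathbb E\ip{w-z}{Y-z}\le\beta\,\mathbb E\|Y-z\|^2=\beta\big(\|x-z\|^2+\mathbb E\|Y-x\|^2\big).
\]
Taking the infimum over $Y$ proves \eqref{eq:key}. \qed

\subsection{Proof of Theorem~\ref{thm:plateau}}\label{app:plateau}
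We construct an orbit on which $k$LOO alternates between the two blocks of size $k$. Let $q=\|p\|^2$, so that $kq\ge1$ and $\reff=2/q$. For real $u,v$ define
\[
\omega(u,v)=2+2k(u+v),\qquad g(u,v)=\big(1,\ u\one,\ v\one-\tfrac12\omega(u,v)\,p\big).
\]
The entries of $g(u,v)$ sum to zero. Put $\bar u=(2-q)/(2kq)$, so that $\omega(\bar u,\bar u)=4/q$. Let $p_{\min}=\min_ip_i$. Choose $0<\eta\le p_{\min}/2$ so small that
\begin{equation}\label{eq:b1}
\omega(u,v)\,p_{\min}>4\eta\qquad\text{for all }u,v\in U:=[\bar u-\eta,\bar u+\eta].
\end{equation}
Let $B=\max_{U\times U}\|g\|\ge1$. Call $x=\xs+\mu g(u,v)$ a \emph{state} if $u,v\in U$ and $0<\mu\le\eta/B^2$. Every state is feasible, since $\mu B\le p_{\min}/2$. The problem is invariant under exchanging the two blocks. We show that one iteration maps a state to a state, up to this exchange.

\paragraph{The $k$LOO step.}
At a state, $\nabla f(x)=e_1+\mu g(u,v)$. Its first entry exceeds $1$. Its entries on the first block equal $\mu u\le\frac12$. By \eqref{eq:b1}, its entries on the second block are less than $\mu(v-2\eta)\le\mu u$. So $k$LOO returns exactly the second block.

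\paragraph{The $k$DS step.}
For $u'\in U$, put $\omega'=\omega(u',u)$, define $\mu'$ by $1/\mu'=1/\mu+\omega'$, and let
\[
g'=\big(1,\ u\one-\tfrac12\omega'p,\ u'\one\big),\qquad x'=\xs+\mu'g' .
\]
Up to the exchange of blocks, $x'$ is the state with parameters $(\mu',u',u)$. Since $\mu'/\mu=1-\mu'\omega'$, direct substitution gives
\[
x'-\frac{\mu'}{\mu}x=\mu'\Big(0,\ 0,\ \tfrac12\big(\omega(u,v)+\omega'\big)p+(u'-v)\one\Big).
\]
The last block is positive by \eqref{eq:b1}. Hence $x'$ is a convex combination of $x$ and the listed vertices, with positive weight on $x$.

The linear function $\ip{\nabla f(x')}{\cdot}$ equals $\mu'u'$ at every listed vertex. If it also equals $\mu'u'$ at $x'$, then it does so at $x$. It is then constant on the search set, and $x'$ is the unique $k$DS solution. We have
\[
\frac1{\mu'}\ip{\nabla f(x')}{x'}=1+\frac{u+u'}2-\frac{q\omega'}4+\mu'\|g'\|^2 .
\]
Equating this to $u'$ and substituting $\omega'=2+2k(u+u')$ gives the condition
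\begin{equation}\label{eq:b2}
u'=\bar u-\frac{kq-1}{kq+1}(u-\bar u)+\frac{2}{kq+1}\,\mu'\|g'\|^2 .
\end{equation}
The right side is continuous in $u'\in U$. It takes values in $U$, because $|u-\bar u|\le\eta$ and $0\le\mu'\|g'\|^2\le\eta$. So \eqref{eq:b2} has a solution $u'\in U$, and the next iterate is a state.

\paragraph{The limit.}
Start at any state. By \eqref{eq:b1}, the increments of $1/\mu_t$ are bounded below by a positive constant, so $\mu_t\to0$. Since $0\le\frac{kq-1}{kq+1}<1$, equation \eqref{eq:b2} gives $u_t\to\bar u$. The increments of $1/\mu_t$ therefore tend to $4/q$. Finally $h_t=\mu_t+O(\mu_t^2)$, so $t\,h_t\to q/4=1/(2\reff)$.

On the spectrahedron, a diagonal state has a diagonal gradient, whose bottom $k$ eigenvectors span the same block. Deleting off-diagonal entries preserves the search set and does not increase $f$. The unique $k$DS solution is therefore diagonal, and the orbit is the same. \qed

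\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Let $N=kT+1$. At most $N$ coordinates are chosen in $T$ iterations.

\paragraph{The first bound.}
Let $b=\kappa/8$, and split $jb$ coordinates into $j$ blocks of size $b$. Write $m_l(x)$ for the mass of $x$ on block $l$. For a set $J$ containing one index from each block, let
\[
f_J(x)=\frac L4\sum_{i\notin J}x_i^2+\frac L{4b}\sum_{l=1}^j\Big(m_l(x)-\frac1j\Big)^2 .
\]
Each of the two terms is convex and $L/2$-smooth. The function vanishes at the uniform distribution $\xs$ on $J$, for which $\tau_j=0$. The entry of $x$ at the $J$-index of block $l$ is $m_l(x)$ minus the other $b-1$ entries of that block. By Cauchy-Schwarz,
\[
\|x-\xs\|^2\le2b\sum_{i\notin J}x_i^2+2\sum_l\Big(m_l(x)-\frac1j\Big)^2=\frac\kappa L\,f_J(x).
\]
So quadratic growth holds with constant $L/\kappa$.

At a point supported on the chosen coordinates, $f_J$ and $\nabla f_J$ depend on $J$ only through its intersection with those coordinates. An adversary can therefore make the last coordinate chosen in each block the $J$-index of that block. At the end, it assigns an unchosen index in each block that is not yet exhausted. All its answers are consistent with the resulting $f_J$.

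Suppose that $N\le jb/2$. Then at least $j/2$ blocks are not exhausted. If the output has mass $m$ on such a block, that block contributes at least
\[
\frac L{4b}\Big(m^2+\Big(m-\frac1j\Big)^2\Big)\ge\frac L{8bj^2}
\]
to $f_J$. The error is then at least $L/(16bj)=L/(2\kappa j)>\epsilon$, a contradiction. Hence $N>jb/2=\kappa j/16$.

\paragraph{The second bound.}
On $\Delta^{2N+1}$ let $\xs=(1-\tau,\frac\tau{2N},\dots,\frac\tau{2N})$ and $f(x)=\frac L2\|x-\xs\|^2$. This instance satisfies the hypotheses. The output $x$ has at most $N$ nonzero entries, so $\xs$ has mass at least $\tau/2$ outside the support of $x$. The entries of $x-\xs$ on that support therefore sum to at least $\tau/2$. By Cauchy-Schwarz, $\epsilon\ge f(x)\ge L\tau^2/(8N)$. \qed

\end{document}
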